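# Flexibility between two server pools of arbitrary size with prolonged service time at non-dedicated servers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Xie and Zhu ordered the throughputs of the independent, partial flexibility and full flexibility systems in a Markovian loss model with two servers, where non-dedicated service is slowed by a factor $\gamma$. We replace the two servers by two pools of arbitrary size. For all sizes and loads, each flexible system overtakes the independent system at exactly one value of $\gamma$. Among all dynamic policies, the independent system is optimal exactly below an explicit threshold, and full flexibility is optimal exactly above a second threshold. Under any of three asymmetry conditions, one of which covers the two-server theorem, we prove the four-regime ordering, except between the first and last crossings of the partial and full throughputs. This exception is necessary: the crossing is unique for two servers, but large equal pools can have at least three crossings.

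## 1. Introduction

A patient placed in the ward of another specialty tends to stay longer in hospital [1]. Redirecting a customer therefore avoids one loss now and may cause several later. A ward has many beds, so this trade-off needs to be understood for pools of servers.

A little flexibility often achieves most of the benefit of full flexibility [2], while pooling can be harmful when service times differ [3]. Chen, Xie and Zhu [4] combined asymmetric demand with slower non-dedicated service in a loss model with one server for each of two customer types. Their main theorem gives three thresholds $\gamma^g<\gamma^b<\gamma^r$ that separate four orderings of three designs. It rests on solving the balance equations of chains with at most nine states.

Several papers treat pools in related models. Van Wijk, Adan and van Houtum [5] study optimal transshipment between two stock points, where redirection has a cost but does not change the service rate. Jonckheere and Leskelä [6] compare layered overflow systems through an order adapted to the transitions. Perry and Whitt [7] study the harm done by inefficient two-way sharing in large systems with queues. Our arguments use the Markov reward comparison method [8] and the propagation of inequalities by value iteration [9]. The latter was applied to a single pool with two service rates in [10, 11]. To our knowledge, the ordering theorem of [4] has not been extended to pools.

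We improve that theorem in three ways.

- **Pool sizes.** The thresholds $\gamma^g$ and $\gamma^b$ are unique for all sizes and loads. Under any of the asymmetry conditions (C1)–(C3) below, the four orderings hold, with $\gamma^r$ replaced by a first and a last crossing. The theorem of [4] is the single-server case of Theorem 10.
- **All policies.** We compare the three designs with every dynamic policy (Theorem 11). Even for two servers, a fourth policy beats all three near $\gamma^r$.
- **Sharpness.** Uniqueness of $\gamma^r$ can fail, even for equal pools. As $\gamma$ increases, the best of the three designs can be independent, partial, full, partial again, and full again (Proposition 9).

We do not determine the order of $\gamma^g$ and $\gamma^b$ outside (C1)–(C3). Proofs are in the appendices.

## 2. Problem description and model formulation

For $j\in\{1,2\}$, let $\bar j$ be the other index. Pool $j$ has $c_j\ge1$ servers and no waiting room. Type $j$ customers arrive as a Poisson process of rate $\rho_j$, where $\rho_1=\rho>0$ and $\rho_2=k\rho>0$. Put
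$$\Lambda=\rho_1+\rho_2,\qquad \theta_j=\frac{\rho_j}{1+\rho_j},\qquad \theta=\max(\theta_1,\theta_2).$$
A Type $j$ customer is *regular* in Pool $j$ and *redirected* in Pool $\bar j$. Service is exponential, with rate $1$ for regular customers and rate $\gamma\in(0,1]$ for redirected customers. Arrivals and services are independent, and service is never interrupted.

The state $s=(x_1,y_1,x_2,y_2)$ lists the numbers of regular and redirected customers in each pool. Let $o_j$ and $u_j$ be the unit vectors for $x_j$ and $y_j$. The numbers of idle servers are $i_j=c_j-x_j-y_j$ and $I=i_1+i_2$. Overflow into Pool $j$ is possible on
$$R_j=\{s: i_{\bar j}=0<i_j\}.$$

A *system* is specified by a set $J$ of open pools. A Type $j$ arrival enters Pool $j$ if possible. Failing that, it enters Pool $\bar j$ if this pool is open and has an idle server. Otherwise it is lost. The *independent*, *partial flexibility* and *full flexibility* systems have $J=\emptyset$, $\{2\}$ and $\{1,2\}$. Their throughputs are $T_{is}$, $T_{ps}$ and $T_{fs}$.

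A general *policy* may use the whole past to reject an arrival or assign it to any idle server. Let $T^*$ be the largest long-run throughput of a policy.

Consider a stationary policy with generator $G$, loss rate $\ell(s)$ and throughput $T$. Its relative value function $h$ solves
$$Gh+\ell=\Lambda-T,\qquad h(0)=0. \tag{1}$$
For a function $L$ and a state with $i_j>0$, define
$$U_jL(s)=L(s+u_j)-L(s),\qquad V_jL(s)=L(s+u_j)-L(s+o_j).$$
We abbreviate $U_jh$ and $V_jh$ to $U_j$ and $V_j$, with a superscript for the policy when needed. Thus $U_j(s)$ is the expected number of later losses caused by one more redirected customer in Pool $j$.

Call a stationary policy $\pi$ *dedicated-first* if it uses the dedicated pool whenever possible. It is described by the sets $R_j^\pi\subseteq R_j$ on which it redirects. Averaging (1) for $\pi$ under the stationary law of another such policy $\pi'$ gives
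$$T_{\pi'}-T_\pi=\sum_j\rho_{\bar j}\,\mathbb E^{\pi'}\Big[\big(\mathbf 1_{R_j^{\pi'}}-\mathbf 1_{R_j^\pi}\big)\big(1-U_j^\pi\big)\Big]. \tag{2}$$

## 3. The cost of redirecting a customer

Write $s\preceq s'$ if $x_j\ge x_j'$ and $i_j\ge i_j'$ for both $j$. This order is generated by the *steps* $s\to s+u_j$ and $s+o_j\to s+u_j$. So $L$ is increasing exactly when $U_jL,V_jL\ge0$ for both $j$. Call $L$ *convex* if these four functions are themselves increasing on their domains.

**Lemma 1.** *In each system, $U_j>0$ and $V_j\ge0$. The throughputs $T_{ps}$ and $T_{fs}$ are strictly increasing in $\gamma$. The stationary mean of an increasing function is nonincreasing in $\gamma$, and is at least as large under full flexibility as under partial flexibility.*

Formula (2) suggests two conditions on a system.

- **(A)** $U_j\le1$ on $R_j$ for every $j\in J$.
- **(B)** $U_j\ge1$ on $R_j$ for every $j\notin J$.

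**Lemma 2.**

1. *If $\gamma\ge\theta_j$ for all $j\in J$, then (A) holds.*
2. *If (A) holds, then $h$ is convex.*
3. *If (A) and (B) hold, the system attains $T^*$. Conversely, if it attains $T^*$, the inequalities in (A) and (B) hold at its recurrent states.*

Convexity lets us compare different values of $\gamma$ without knowing the stationary probabilities.

**Lemma 3.** *Let $\gamma<\gamma'$, and suppose that a system satisfies (A) at one or both of these values. Then every $U_j(s)$ is strictly larger at $\gamma$ than at $\gamma'$.*

For the independent system the smallest cost is explicit. With $(z)_l=z(z+1)\cdots(z+l-1)$, put
$$f_{j,z}(x)=\sum_{l=0}^x\binom xl\frac{(z)_l}{\rho_j^{\,l}},\qquad 
d_j(\gamma)=\frac{1-f_{j,1}(c_j-1)/f_{j,1}(c_j)}{f_{j,\gamma}(c_j)-f_{j,\gamma}(c_j-1)}.$$
The denominator is a polynomial in $\gamma$ with nonnegative coefficients and no constant term. Hence $d_j$ decreases strictly from $\infty$ to $d_j(1)=1/f_{j,1}(c_j)<1$. Let $\alpha_j\in(0,1)$ be the root of $d_j(\alpha_j)=1$. If $c_j=1$, then $d_j=\theta_j/\gamma$ and $\alpha_j=\theta_j$.

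**Proposition 4.** *If $y_j=0$, then $U_j^{is}(s)=d_j(\gamma)f_{j,\gamma}(x_j)$. The minimum of $U_j^{is}$ over its domain is $d_j(\gamma)$. For fixed $c_j$, the root $\alpha_j$ is strictly increasing in $\rho_j$.*

At $\gamma=1$ this is the classical relative cost of an Erlang loss system [12].

**Lemma 5.** *The function $T_{ps}-T_{is}$ has exactly one zero $\gamma^g$, and $\alpha_2\le\gamma^g\le\theta_2$. The function $T_{fs}-T_{is}$ has exactly one zero $\gamma^b$, and $\min_j\alpha_j\le\gamma^b\le\theta$. Moreover, $T_{fs}>T_{ps}$ for $\gamma>\theta$.*

The first two asymmetry conditions are the following.

- **(C1)** $c_2=1$ and $\theta_2<\alpha_1$.
- **(C2)** $d_1(\theta_2)\,f_{1,\theta_2}(c_1)>f_{1,\theta_2}(c_1+c_2)$.

For $c_1=c_2=1$, condition (C1) is exactly $k<1$. For any $c_1,c_2$ and $\rho$, condition (C2) holds for all small $k$, because $d_1(\theta_2)\to\infty$ and $f_{1,\theta_2}\to1$ as $k\to0$.

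**Lemma 6.** *Assume (C1) or (C2), and let $\gamma\le\theta_2$. Then $U_1^{ps}>1$ everywhere, and so $T_{fs}<T_{ps}$.*

## 4. Single-server pools

**Proposition 7.** *Let $c_1=c_2=1$ and $k<1$. Then $T_{fs}-T_{ps}$ has exactly one zero $\gamma^r$. At this zero,*
$$U_1^{ps}(o_2)<1<U_1^{ps}(u_2).$$

Uniqueness is stated in [4], where it is inferred from two polynomials being increasing and convex. Such functions can cross more than once, so we give an independent proof. The strict inequalities show that, at $\gamma^r$, the value of redirecting a Type 2 customer depends on who occupies Server 2.

## 5. Large pools

We first consider one overloaded and one underloaded pool.

**Proposition 8.** *Fix $a>1>b>0$, and let $c_1=c_2=c$, $\rho_1=ac$ and $\rho_2=bc$. There is $c_0(a,b)$ such that $T_{fs}<T_{ps}$ on $(0,\gamma^g]$ whenever $c\ge c_0(a,b)$. If also $a+b>2$, every zero of $T_{fs}-T_{ps}$ is $1-O(c^{-1/2})$.*

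This gives the third asymmetry condition.

- **(C3)** The parameters are as in Proposition 8, with $c\ge c_0(a,b)$.

When Pool 1 is slightly underloaded, the comparison can reverse several times.

**Proposition 9.** *Let $c_1=c_2=c$ be sufficiently large, and let $\rho=c-\sqrt c\,\ln c$. For all sufficiently small $k>0$, depending on $c$,*
$$T_{is}<T_{ps}<T_{fs}\ \text{ at }\gamma=c^{-1}\text{ and at }\gamma=1,\qquad T_{is}<T_{fs}<T_{ps}\ \text{ at }\gamma=c^{-3/4}.$$

The mechanism is as follows. Pool 2 fills almost only through overflow from Pool 1. At $\gamma=c^{-3/4}$ it stays full briefly, so a redirected Type 2 customer finds Pool 1 still congested. At $\gamma=c^{-1}$ it stays full until Pool 1 has recovered, and redirection is cheap. The differences $T_{fs}-T_{ps}$ in this example are very small, but they rule out a general uniqueness theorem.

## 6. The general optimal flexibility design

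**Theorem 10 (Ordering of the throughputs).** *For all $c_1,c_2\ge1$ and $\rho,k>0$, the differences $T_{ps}-T_{is}$ and $T_{fs}-T_{is}$ have the signs of $\gamma-\gamma^g$ and $\gamma-\gamma^b$, respectively.*

*Assume in addition one of (C1), (C2) and (C3). Then $T_{fs}-T_{ps}$ has a smallest zero $\gamma^r_-$ and a largest zero $\gamma^r_+$, with*
$$0<\gamma^g<\gamma^b<\gamma^r_-\le\gamma^r_+\le\theta,$$
*and*

1. $T_{fs}<T_{ps}<T_{is}$ *on* $(0,\gamma^g)$;
2. $T_{fs}<T_{is}<T_{ps}$ *on* $(\gamma^g,\gamma^b)$;
3. $T_{is}<T_{fs}<T_{ps}$ *on* $(\gamma^b,\gamma^r_-)$;
4. $T_{is}<T_{ps}<T_{fs}$ *on* $(\gamma^r_+,1]$.

*If $c_1=c_2=1$ and $k<1$, then $\gamma^g=k\rho/(1+k\rho)$ and $\gamma^r_-=\gamma^r_+$. For every sufficiently large $c_1=c_2$, there are loads with $k<1$ that satisfy (C2) and give at least three zeros.*

We next compare the three systems with all policies.

**Theorem 11 (Optimal flexibility design).** *Let $c_1,c_2\ge1$ and $\rho,k>0$.*

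1. *$T_{is}=T^*$ if and only if $\gamma\le\gamma^i:=\min(\alpha_1,\alpha_2)$.*
2. *There is $\gamma^p\in[0,1)$ such that, for $\gamma\ge\theta_2$, we have $T_{ps}=T^*$ if and only if $\gamma\le\gamma^p$. Under (C1) or (C2), $\gamma^p>\theta_2$.*
3. *There is $\gamma^f\in[\gamma^b,\theta]$ such that $T_{fs}=T^*$ if and only if $\gamma\ge\gamma^f$.*
4. *Suppose $\alpha_2<\alpha_1$, which holds whenever $c_1=c_2$ and $k<1$. On a nonempty interval $(\gamma^i,\gamma^i+\eta)$, we have $T^*>\max(T_{is},T_{fs})$, and some optimal policy redirects only Type 1 customers.*
5. *If $c_1=c_2=1$ and $k<1$, then $\gamma^i=\theta_2<\gamma^p<\gamma^r<\gamma^f$. On $(\gamma^p,\gamma^f)$, the following dedicated-first policy is optimal and strictly beats all three systems. It lets Type 1 overflow whenever possible, and lets Type 2 overflow exactly when Server 1 is idle and Server 2 holds a regular customer.*

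For single servers with $k<1$, this gives an optimal policy for every $\gamma$. For equal pools of any size, part 4 shows that any asymmetry makes controlled one-way redirection optimal on some interval. For $c_2>1$, we do not characterize when $T_{ps}=T^*$ below $\theta_2$.

## Appendix A. Value iteration and the equations for the costs

**Value iteration.** Let $\nu=\Lambda+c_1+c_2$, $L_0=0$ and
$$\nu L_{n+1}=\rho_1A_1L_n+\rho_2A_2L_n+DL_n. \tag{3}$$
Here $A_jL(s)$ is $L(s+o_j)$, $L(s+u_{\bar j})$ or $1+L(s)$, according to what the system does with a Type $j$ arrival. The quantity $DL(s)$ is a sum with one term per server. For a server of Pool $j$, this term is

- $L(s)$ if the server is idle;
- $L(s-o_j)$ if its customer is regular;
- $\gamma L(s-u_j)+(1-\gamma)L(s)$ if its customer is redirected.

We use the following observation repeatedly.

**(D)** In both $U_jDL(s)$ and $V_jDL(s)$, the server at which the two states differ contributes $(1-\gamma)U_jL(s)$. Each other server contributes an average of values of $U_jL$ or of $V_jL$, respectively.

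The *minimizing iteration for $J$* is (3) with $A_jL(s)$ replaced by the minimum over all feasible actions, with redirection allowed only into pools of $J$. For $J=\{1,2\}$ it is value iteration for $T^*$.

Under any policy and from any state, the uniformized chain is empty after $c_1+c_2$ steps with probability at least $(\gamma/\nu)^{c_1+c_2}$. Each iteration is therefore a multistep contraction in the span seminorm [13, Section 8.5]. So $L_n-L_n(0)$ converges to the unique normalized solution of (1), or of the corresponding optimality equation. Convergence is locally uniform in $\gamma$, so the limit is continuous in $\gamma$. We write $h^*$ for the limit of the minimizing iteration for $J=\{1,2\}$.

**Equations for the costs.** Fix a system. Subtracting (1) at $s$, and then at $s+o_j$, from (1) at $s+u_j$ gives
$$\gamma U_j=K_jU_j+\mathbf 1_{\{i_j=1\}}\big[\rho_j(V_j+C_j-U_j)+\beta_j(1-U_j)\big], \tag{4}$$
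$$V_j=(1-\gamma)U_j+G_jV_j. \tag{5}$$
The notation is as follows.

- $K_j$ is the generator $G$ with the arrivals that fill Pool $j$ suppressed.
- $G_j$ is the generator of the same system with one server of Pool $j$ removed.
- $\beta_j(s)=\rho_{\bar j}$ if $j\in J$ and $s\in R_j$. Otherwise $\beta_j(s)=0$.
- For $i_j=1$, $C_j(s)=U_{\bar j}(s+u_j)$ if $\bar j\in J$ and $i_{\bar j}>0$. Otherwise $C_j(s)=1$.

Regard $C_j$ as given. Then (4) and (5) are the total reward equations of a chain on two copies of $\{i_j>0\}$, killed at rate at least $\gamma$. The reward rate is $\mathbf 1_{\{i_j=1\}}(\rho_jC_j+\beta_j)$ on the $U$-copy and zero on the $V$-copy. Hence the solution is unique and is monotone in $C_j$. Any *subsolution*, meaning a pair that satisfies (4) and (5) with $\le$, is a lower bound for it.

In the partial system, Pool 1 evolves as in the independent system and $\beta_1=0$. Therefore
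$$(\min C_1)\,U_1^{is}\le U_1^{ps}\le(\max C_1)\,U_1^{is}. \tag{6}$$

## Appendix B. Proof of Lemma 1

Let $a_j(s)$ be the state after a Type $j$ arrival. We claim that $a_j$ preserves $\preceq$. The states $s+o_l$ and $s+u_l$ route arrivals identically. So do $s$ and $s+u_l$, unless the arrival in $s$ takes the last idle server of Pool $l$. In that case
$$a_j(s)\preceq s+u_l\preceq a_j(s+u_l),$$
which proves the claim.

Together with (D), this shows that the transition matrix $P=\mathrm{Id}+G/\nu$ preserves increasing functions. The loss rate $\ell$ is increasing, so $L_{n+1}-L_n=P^n\ell/\nu$ is increasing. Hence
$$0\le U_jL_n\uparrow U_j,\qquad V_jL_n\ge0. \tag{7}$$
In particular $C_j\ge0$. The killed chain of Appendix A can reach a state with $i_j=1$ and $i_{\bar j}=0$, where $C_j=1$. Thus $U_j>0$.

Put $\mathcal YL(s)=\sum_jy_j\,U_jL(s-u_j)$. For $\gamma<\gamma'$,
$$G^\gamma-G^{\gamma'}=(\gamma'-\gamma)\mathcal Y. \tag{8}$$
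Averaging (1) gives $T(\gamma')-T(\gamma)=(\gamma'-\gamma)\mathbb E^{\gamma'}[\mathcal Yh^\gamma]$. This is positive for both flexible systems.

Finally, for increasing $L$ we have $P^\gamma L\ge P^{\gamma'}L$ and $P^{fs}L\ge P^{ps}L$. These matrices preserve increasing functions, so the inequalities pass to their powers and then to the stationary means. ∎

## Appendix C. Proof of Lemma 2

We first show that the minimizing iterates for $J$ have the following properties, wherever the states exist.

- **(P1)** $L$ is increasing.
- **(P2)** $L(s+o_j)\le1+L(s)$.
- **(P3)** $L(s+o_j)\le L(s+u_{\bar j})$ if $\bar j\in J$.
- **(P4)** $U_jL\le1$ and $V_jL\le1-\gamma$ if $\gamma\ge\theta_j$.

They hold for $L_0$. Assume that they hold for $L$.

*(P1).* Every action feasible at $s+u_j$ is feasible at $s$ and at $s+o_j$. This handles arrivals, and (D) handles departures.

*(P2).* At $s+o_j$, copy the best action at $s$. If this is infeasible, that action fills Pool $j$ and has value at least $L(s+o_j)$. Rejecting then gives the inequality. In $D$, the differing server contributes $L(s)$ on both sides.

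*(P3).* At $s+o_j$, copy the best action at $s+u_{\bar j}$. If this is infeasible, that action fills Pool $j$, and we use Pool $\bar j$ instead. For a Type $j$ arrival the resulting states coincide. For a Type $\bar j$ arrival they are $s+o_j+o_{\bar j}\preceq s+u_j+u_{\bar j}$. In $D$, the two differing servers contribute
$$L(s)+L(s+o_j)\le\gamma L(s)+(2-\gamma)L(s+u_{\bar j}).$$

*(P4).* The bound on $V_j$ follows by copying actions and from (D). For $U_j$, copy at $s+u_j$ the best action at $s$, and reject if it is infeasible. This gives $U_jA_{\bar j}L\le1$ and $U_jA_jL\le2-\gamma$. By (D), the next iterate $L'$ satisfies
$$\nu\,U_jL'\le\nu+\rho_j(1-\gamma)-\gamma\le\nu.$$

**Part 1.** By (P2)–(P4), the action of the system attains the minimum at every stage. So its iterates are the minimizing iterates, and (P4) gives (A).

**Part 2.** By (A) and (7), the iterates of the system satisfy $U_jL_n\le1$ on $R_j$ for $j\in J$. By induction they again equal the minimizing iterates, and so satisfy (P1)–(P3). Suppose $L=L_n$ is convex. We show that $DL$ and $A_1L$ are convex. The argument for $A_2L$ is symmetric.

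Convexity says that the second difference along any two steps is nonnegative. The two steps act on distinct servers, and their order is immaterial. By (D), every second difference of $DL$ is a nonnegative combination of second differences of $L$.

Next, $V_lA_1L(s)=V_lL(a_1(s+u_l)-u_l)$ is increasing, because $a_1$ preserves the order. This covers every second difference that involves a step $s+o_l\to s+u_l$. The pairs $(u_2,u_2)$, $(u_2,u_1)$ and $(u_1,u_1)$ remain.

We have
$$U_2A_1L(s)=\begin{cases}U_2L(s+o_1),&i_1>0,\\ U_2L(s),&i_1=0,\ 2\notin J,\\ U_2L(s+u_2),&i_1=0,\ 2\in J,\ i_2>1,\\ 1,&i_1=0,\ 2\in J,\ i_2=1.\end{cases}$$
This is nondecreasing along $u_1$ and $u_2$, because $L$ is convex and, when $2\in J$, $U_2L\le1$ on $R_2$.

For $(u_1,u_1)$, the case $i_1\ge3$ is a translate of the inequality for $L$. If $i_1=2$, we need
$$U_1L(s+o_1)\le V_1L(s+u_1)+C,$$
where $C=U_2L(s+2u_1)$ if $2\in J$ and $i_2>0$, and $C=1$ otherwise. The left side equals
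$$V_1L(s+o_1)+\big[L(s+2o_1)-L(s+o_1)\big].$$
The first term is at most $V_1L(s+u_1)$ by convexity. The bracket is at most $1$ by (P2). If $2\in J$ and $i_2>0$, it is also at most $U_2L(s+o_1)\le U_2L(s+2u_1)$, by (P3) and convexity. Thus every $L_n$ is convex, and so is $h$.

**Part 3.** Since $h^*$ satisfies (P2) and (P3), some dedicated-first stationary policy is optimal. Under (A) and (B), formula (2) shows that no such policy beats the system.

Conversely, suppose that an inequality fails at a recurrent state. Change the action at that state only. The state is still reachable from the empty state, so it has positive stationary probability. Then (2) gives a strict improvement. ∎

## Appendix D. Proof of Lemma 3

Put $W_n=L_n^\gamma-L_n^{\gamma'}$. By (8),
$$W_{n+1}=P^{\gamma'}W_n+\frac{\gamma'-\gamma}{\nu}\,\mathcal YL_n^\gamma
=P^{\gamma}W_n+\frac{\gamma'-\gamma}{\nu}\,\mathcal YL_n^{\gamma'}.$$
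Choose the expression whose iterates $L_n$ belong to a value at which (A) holds. By Appendix C, these iterates are increasing and convex.

Along either kind of step in Pool $j$, the sum $\mathcal YL_n$ gains one term $U_jL_n(s)$, and its other terms do not decrease. Hence $U_j\mathcal YL_n\ge U_jL_n\ge0$ and $V_j\mathcal YL_n\ge U_jL_n\ge0$.

By induction $W_n$ is increasing, and $U_jW_{n+1}\ge(\gamma'-\gamma)U_jL_n/\nu$. The right side has a positive limit by Lemma 1. ∎

## Appendix E. Proof of Proposition 4

Drop the index $j$. The identities $\binom{x+1}{l}-\binom xl=\binom x{l-1}$ and $x\binom{x-1}{l-1}=l\binom xl$ give
$$\rho\,[f_z(x+1)-f_z(x)]+x\,[f_z(x-1)-f_z(x)]=zf_z(x). \tag{9}$$
For $0\le x\le c$, set
$$U(x)=d\,f_\gamma(x),\qquad V(x)=U(x)-f_1(x)/f_1(c).$$
The definition of $d$ gives $V(c-1)=V(c)=U(c)-1$. With (9), this verifies (4) and (5) on the closed set $\{y=0\}$.

Condition (A) is vacuous for the independent system, so $U^{is}$ is increasing. Thus $U^{is}(x,y)\ge U(x)\ge d$, with equality when the pool is empty.

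The function $U(x)$ is strictly increasing in $x$. By (5), $V$ is obtained from $(1-\gamma)U$ by applying the resolvent of a birth–death chain, so it is nondecreasing in $x$. If $\rho$ is raised, the old pair $(U,V)$ therefore becomes a subsolution, strictly so in (4). Hence $d=U(0)$ increases strictly with $\rho$, and so does $\alpha$. ∎

## Appendix F. Proofs of Lemmas 5 and 6

**Lemma 5.** By (2) and Proposition 4, $T_{ps}\le T_{is}$ at $\alpha_2$, and $T_{fs}\le T_{is}$ at $\min_j\alpha_j$. By (2) and Lemma 2(1), $T_{ps}\ge T_{is}$ at $\theta_2$, and $T_{fs}\ge T_{is}$ at $\theta$. Since $T_{is}$ does not depend on $\gamma$, continuity and Lemma 1 give the two unique zeros.

For $\gamma>\theta$, Lemma 3 gives $U_1^{fs}<1$ on $R_1$. Then $T_{fs}>T_{ps}$ by (2). ∎

**Lemma 6.** The partial system satisfies (A) at $\theta_2$. By Lemma 3 it suffices to treat $\gamma=\theta_2$.

Under (C1), the constants $U_2=1$ and $V_2=1-\gamma$ solve (4) and (5). Hence $C_1=1$, and $U_1^{ps}\ge d_1(\theta_2)>1$ by (6).

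Under (C2), let $n(s)$ be the number of busy servers. In the partial system, $n$ rises at rate at least $\rho$ while a server is idle, and falls at rate at most $n$. By (9), the pair
$$\big(f_{1,\gamma}(n)/f_{1,\gamma}(c_1+c_2),\ 0\big)$$
is a subsolution for $j=2$. Here an arrival that fills Pool 2 leads to the value $1$, which bounds the first component from above. So $C_1\ge f_{1,\gamma}(c_1)/f_{1,\gamma}(c_1+c_2)$, and (6) gives $U_1^{ps}>1$.

In both cases $T_{fs}<T_{ps}$ follows from (2). ∎

## Appendix G. Proof of Proposition 7

Write $a=\rho_1$, $b=\rho_2$, $U=U_1^{ps}$ and $V=V_1^{ps}$. Let $q$ be the ratio of the stationary probabilities of $u_2$ and $o_2$ under full flexibility. By (2), $T_{fs}-T_{ps}$ has the sign of $1-\bar U$, where
$$\bar U=\frac{U(o_2)+q\,U(u_2)}{1+q}.$$

**The ratio $q$ decreases in $\gamma$.** Write the probabilities of $o_1,o_2,u_1,u_2$ as $aX,bY,bZ,aW$. By their balance equations, the states $o_1+o_2$, $o_1+u_2$, $u_1+o_2$ and $u_1+u_2$ have probabilities
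$$\frac{ab(X+Y)}2,\quad\frac{a^2(X+W)}{1+\gamma},\quad\frac{b^2(Y+Z)}{1+\gamma},\quad\frac{ab(Z+W)}{2\gamma}.$$
Put
$$e=\frac{2\gamma}{1+\gamma},\quad S=2\gamma+b+ae,\quad Q=2\gamma+a+be,\quad \kappa=(1+\gamma)\Big(1+\frac\Lambda2\Big).$$
Eliminating the probability of the empty state from the balance equations of the four one-customer states gives
$$SW=(2-e)aX+bZ,\qquad QZ=(2-e)bY+aW,$$
$$(\kappa+a)X-(\kappa+b)Y=\gamma(aW-bZ).$$
The determinant $\Delta=SQ-ab$ is positive and equals $e(2\gamma+\Lambda)\Omega$, where
$$\Omega=1+\gamma+\Lambda-\frac{2ab}{(1+\gamma)(2\gamma+\Lambda)}.$$
The first two equations give
$$\Delta W=(2-e)(aQX+b^2Y),\qquad \Delta Z=(2-e)(a^2X+bSY).$$
Substitute these in the third equation. Use the identity $\Delta-be(S-a)=e(2\gamma+\Lambda)(1+\gamma+a)$ and its counterpart with $a$ and $b$ exchanged. The result is $X/Y=(H+b)/(H+a)$, where
$$H=\Big(1+\frac\Lambda2\Big)\Omega+\frac{ab}{1+\gamma}
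=\Big(1+\frac\Lambda2\Big)(1+\gamma+\Lambda)-\frac{2ab(1-\gamma)}{(1+\gamma)(2\gamma+\Lambda)}.$$
Therefore
$$q=\frac{aW}{bY}=\frac{a}{b(2\gamma+\Lambda)}\left[\frac Q\gamma\cdot\frac{H+b}{\Omega}\cdot\frac a{H+a}+\frac{b^2}{\gamma\Omega}\right].$$
Both $\Omega$ and $H$ are positive and increasing. The factors
$$\frac Q\gamma=2+\frac a\gamma+\frac{2b}{1+\gamma},\qquad \frac{H+b}\Omega=1+\frac\Lambda2+\frac{b+ab/(1+\gamma)}\Omega$$
are decreasing. Hence $q$ is decreasing.

**Uniqueness.** On $[\theta_2,1]$, Lemmas 2 and 3 show that $U(o_2)\le U(u_2)$ and that both decrease strictly. Thus $\bar U$ decreases strictly there. We have $\bar U>1$ on $(0,\theta_2]$ by Lemma 6, and $\bar U<1$ at $\gamma=1$ by Lemma 5. So there is exactly one zero $\gamma^r$, and it lies in $(\theta_2,1)$.

**Strictness.** It remains to exclude $U(o_2)=U(u_2)=1$ at $\gamma^r$. In that case, subtracting (4) at these two states gives
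$$(1-\gamma)(1-U(0))+a\,[V(u_2)-V(o_2)]=0.$$
Both terms are nonnegative by convexity. Hence $U\equiv1$, and $V\equiv1-\gamma$ by (5). Comparing (4) at $0$ and at $o_2$ now gives $U_2^{ps}(u_1)=1$. But $U_2^{ps}\equiv1$ at $\theta_2<\gamma^r$, so this contradicts Lemma 3. ∎

## Appendix H. Proof of Proposition 8

All constants depend only on $a$ and $b$. The total departure rate is $\sigma=2c-I-(1-\gamma)(y_1+y_2)$, and $T=\mathbb E\sigma$. Lemma 1 gives $\mathbb E^{fs}y_2\ge\mathbb E^{ps}y_2$, so
$$T_{fs}-T_{ps}\le\mathbb E^{ps}I-(1-\gamma)\,\mathbb E^{fs}y_1. \tag{10}$$

Let $\gamma_0=\frac12\min(a-1,1)$ and $\hat\gamma=\max(\gamma_0,\gamma^g)$. We have $T_{ps}\le c+bc+\gamma_0c$ at $\gamma_0$, and $T_{ps}=T_{is}\le c+bc$ at $\gamma^g$. By Lemma 1,
$$\Lambda-T_{ps}\ge(a-1)c/2\qquad\text{for }\gamma\le\hat\gamma. \tag{11}$$

**Step 1: $\mathbb E^{ps}I=O(\sqrt c)$ uniformly for $\gamma\le\hat\gamma$.** By Lemma 1 it suffices to take $\gamma=\hat\gamma$. Work on the closed set $\{y_1=0\}$.

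Couple two copies of the partial system that differ at one server. They share arrivals, which take a server idle in both copies whenever the relevant pool has one. Each server has a rate $\gamma$ clock that empties it in both copies, and a rate $1-\gamma$ clock that removes only regular customers.

A difference in Pool 1 may move to Pool 2. A difference in Pool 2 stays at its server until it disappears. So the copies always differ at no more than one server, and they merge at rate at least $\gamma$. Hence $|e^{tG}\sigma(s')-e^{tG}\sigma(s)|\le e^{-\gamma t}$ for every transition $s\to s'$. Differentiating $\mathbb E[(e^{tG}\sigma)^2]$ in $t$ gives
$$\operatorname{Var}\sigma=\int_0^\infty\mathbb E\sum_{s'\ne s}G(s,s')\big[e^{tG}\sigma(s')-e^{tG}\sigma(s)\big]^2dt\le\frac{\nu}{2\gamma_0}=O(c).$$

The count $I$ rises at rate $\sigma$ and falls at rate $\rho_1\mathbf 1_{\{I>0\}}+\rho_2\mathbf 1_{\{i_2>0\}}$. The identity $\mathbb E[G(I^2)]=0$ therefore reads
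$$\mathbb E[I(\Lambda-\sigma)]=T_{ps}+\rho_2\,\mathbb E[i_1\mathbf 1_{\{i_2=0\}}].$$
The right side is $O(c)$, because $i_1$ is dominated by an M/M/1 queue of load $1/a$. Thus
$$(\Lambda-T_{ps})\,\mathbb EI\le O(c)+2c\sqrt{\operatorname{Var}\sigma},$$
and (11) completes the step.

**Step 2: $\hat\gamma$ stays away from $1$.** We have $\gamma_0\le1/2$, so suppose $\hat\gamma=\gamma^g$. At $\gamma^g$, Pool 2 has the same throughput in the partial and independent systems. This throughput is at most $bc$ and at least $\gamma^g(c-\mathbb E^{ps}I)$. Hence $\gamma^g\le b+o(1)$.

**Step 3: $\mathbb E^{fs}y_1\ge\eta c$ for $\gamma\le\hat\gamma$, with a constant $\eta>0$.** The partial system loses customers only when $i_2=0$. By (11) and Lemma 1,
$$\mathbb P^{fs}(R_1)+\mathbb P^{fs}(I=0)=\mathbb P^{fs}(i_2=0)\ge\mathbb P^{ps}(i_2=0)\ge\frac{a-1}{2(a+b)}.$$
The full system moves from $\{I=0\}$ into $R_1$ at rate at least $\gamma c$, and leaves $R_1$ at rate at most $\nu$. So $\gamma c\,\mathbb P^{fs}(I=0)\le\nu\,\mathbb P^{fs}(R_1)$. It follows that $\mathbb P^{fs}(R_1)/\gamma$ is bounded below by a positive constant. Flow balance gives $\gamma\,\mathbb E^{fs}y_1=bc\,\mathbb P^{fs}(R_1)$, which completes the step.

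By the three steps, the right side of (10) is negative on $(0,\hat\gamma]$ for large $c$.

If $a+b>2$, then $\Lambda-T_{ps}\ge(a+b-2)c$ for every $\gamma$. Steps 1 and 3 then apply with $\hat\gamma=1$. By (10), every zero satisfies $1-\gamma=O(c^{-1/2})$. ∎

## Appendix I. Proof of Proposition 9

Put $\omega=\ln c$ and $\varepsilon=\omega/\sqrt c$, so that $\rho=c(1-\varepsilon)$. The claim at $\gamma=1$ follows from Lemma 5.

The empty state is reachable from every state also when $\rho_2=0$. So the stationary laws and relative values are continuous at $\rho_2=0$. At that point the two flexible systems coincide and strictly outperform the independent system. Their recurrent states in $R_1$ are
$$s_i=(c-i,0,0,c),\qquad 1\le i\le c.$$
Let $w_i$ be the stationary probabilities of these states, normalized to sum to one, and let $\xi$ have law $w$. By (2), it suffices to prove, for $\rho_2=0$, that
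$$\mathbb E\,U_1^{ps}(s_\xi)>1\ \text{ at }\gamma=c^{-3/4},\qquad \mathbb E\,U_1^{ps}(s_\xi)<1\ \text{ at }\gamma=c^{-1}.$$

Balancing the flow into and out of $\{s_l:l>i\}$ gives, with $w_{c+1}=0$,
$$(c-i)w_i=\rho w_{i+1}+c\gamma\sum_{l>i}w_l. \tag{12}$$

We work on the closed set $\{x_2=0\}$. There $I$ rises at rate at most $c(1+\gamma)$, and falls at rate $\rho$ when positive. On decreasing functions of $I$, the generator is therefore bounded below by
$$\mathcal N\phi(m)=\rho\mathbf 1_{\{m>0\}}[\phi(m-1)-\phi(m)]+c(1+\gamma)[\phi(m+1)-\phi(m)].$$
The same holds for $G_1$, with $m=I-1$.

Let $r=1-2\varepsilon$. Both values of $\gamma$ are at most $\varepsilon/2$ for large $c$. So for $m\ge1$,
$$\mathcal Nr^m=2\varepsilon c\Big[\frac{1-\varepsilon}{1-2\varepsilon}-1-\gamma\Big]r^m\ge\omega^2r^m. \tag{13}$$

**The case $\gamma=c^{-3/4}$.** By (13), the pair $(r^I,0)$ is a subsolution for $j=2$. Hence $C_1\ge r^{I-1}$.

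Let $\psi(m)=2r^m-r^{2m}$. This function is decreasing and lies between $r^m$ and $2r^m$. For $m\ge1$ and large $c$,
$$\mathcal N\psi(m)\ge-\mathcal Nr^{2m}\ge-4\varepsilon c\Big[\frac{1-\varepsilon}{r^2}-1\Big]r^{2m}\ge-16\omega^2r^m.$$
Also $\mathcal N\psi(0)=-4c(1+\gamma)\varepsilon^2\ge-8\omega^2$.

Set $\kappa=1/(20\omega^2)$ and
$$\tilde U=(1+\kappa)r^I,\qquad\tilde V=\kappa\,\psi(I-1).$$
Since $\tilde V+C_1\ge(1+\kappa)r^{I-1}$, inequality (13) gives (4) with $\le$ for $j=1$. For (5), when $c$ is large,
$$\tilde V-G_1\tilde V\le\kappa(2+16\omega^2)r^{I-1}\le(1-\gamma)\tilde U.$$
So $(\tilde U,\tilde V)$ is a subsolution, and
$$U_1^{ps}(s_i)\ge(1+\kappa)r^i\ge(1+\kappa)(1-2\varepsilon i).$$

Multiplying (12) by $i$ and summing gives
$$\gamma\,\mathbb E[\xi(\xi-1)]\le2\varepsilon\,\mathbb E\xi+2.$$
By Jensen's inequality, $\mathbb E\xi\le1+2\varepsilon/\gamma+\sqrt{2/\gamma}=O(c^{3/8})$. Thus $\varepsilon\,\mathbb E\xi=O(\omega c^{-1/8})=o(\kappa)$, and $\mathbb E\,U_1^{ps}(s_\xi)>1$ for large $c$.

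**The case $\gamma=c^{-1}$.** Lemma 2(1) and continuity give $C_1\le1$. Put $\phi_z(i)=f_{1,z}(c-i)/f_{1,z}(c)$. By (6) and Proposition 4,
$$U_1^{ps}(s_i)\le\phi_\gamma(i)\,\frac{1-\phi_1(1)}{1-\phi_\gamma(1)}.$$
By (9), $\phi_z(0)=1$ and $\mathcal M\phi_z=z\phi_z$ on $\{1,\dots,c\}$, where
$$\mathcal M\phi(i)=\rho[\phi(i-1)-\phi(i)]+(c-i)[\phi(i+1)-\phi(i)].$$
By (13), $\mathcal Mr^i\ge r^i$. The maximum principle gives $1-\phi_1(1)\le2\varepsilon$.

Next let $t=(1-\varepsilon)/(1-\varepsilon/2)\le1-\varepsilon/2$. Then
$$\mathcal Mt^i=(1-t)(i-c\varepsilon/2)\,t^i\le c\,e^{-\omega^2/4}.$$
The maximum principle gives $\phi_\gamma(i)\le t^i+\delta$, where $\delta=c^2e^{-\omega^2/4}=o(\varepsilon)$. Consequently $U_1^{ps}(s_i)\le5(t^i+\delta)$ for large $c$.

Let $n=\lfloor c\varepsilon/2\rfloor$. For $1\le i\le n$, equation (12) gives $w_i\le tw_{i+1}+2\gamma$. Iterating gives $w_i\le t^{n-i}+4\gamma/\varepsilon$. Therefore
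$$\mathbb E\,t^\xi\le(n+1)t^n+\frac{8\gamma}{\varepsilon^2}\le2c\,e^{-\omega^2/4}+\frac8{\omega^2}\longrightarrow0.$$
Hence $\mathbb E\,U_1^{ps}(s_\xi)\to0$. ∎

## Appendix J. Proofs of Theorems 10 and 11

**Theorem 10.** The first assertion follows from Lemmas 1 and 5.

Under any of (C1)–(C3), Lemma 6 or Proposition 8 gives $T_{fs}<T_{ps}$ on $(0,\gamma^g]$. In particular $T_{fs}<T_{is}$ at $\gamma^g$, so $\gamma^g<\gamma^b$. On $(\gamma^g,\gamma^b]$ we have $T_{fs}\le T_{is}<T_{ps}$.

Thus $T_{fs}-T_{ps}$ is negative on $(0,\gamma^b]$. By Lemma 5 it is positive on $(\theta,1]$. Its zeros therefore form a nonempty compact subset of $(\gamma^b,\theta]$, and the four orderings follow.

The single-server statement follows from Proposition 7 and $\alpha_2=\theta_2$. For the last statement, take $k$ in Proposition 9 small enough that (C2) holds and $\theta_2<1/c$. Then $T_{fs}-T_{ps}$ has signs $-,+,-,+$ at $\theta_2$, $c^{-1}$, $c^{-3/4}$ and $1$. ∎

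**Theorem 11.**

*Part 1.* By Proposition 4, the minimum of $U_j^{is}$ on $R_j$ is $d_j(\gamma)$. It is attained at the recurrent state $c_{\bar j}o_{\bar j}$. Now apply Lemma 2(3).

*Part 2.* For $\gamma\ge\theta_2$, the partial system satisfies (A). By convexity, the minimum $m(\gamma)$ of $U_1^{ps}$ on $R_1$ is attained at a state with $y_1=0$. All such states are recurrent. So $T_{ps}=T^*$ if and only if $m(\gamma)\ge1$.

The function $m$ is continuous, and it is strictly decreasing by Lemma 3. Lemma 5 gives $m(1)<1$. Let $\gamma^p$ be the root of $m=1$ in $[\theta_2,1)$, or $\gamma^p=0$ if there is none. Under (C1) or (C2), Lemma 6 gives $m(\theta_2)>1$.

*Part 3.* The full system is irreducible. Indeed, it can reach the state in which all servers hold redirected customers, and from there every state. So $T_{fs}=T^*$ is equivalent to (A).

The set of $\gamma$ satisfying (A) is closed in $(0,1]$ and contains $\theta$. It is upward closed by Lemma 3, and it contains no point below $\gamma^b$. It is therefore an interval $[\gamma^f,1]$ as claimed.

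*Part 4.* If $c_1=c_2$ and $k<1$, then $\alpha_2<\alpha_1$ by Proposition 4.

At $\gamma=\gamma^i$, the function $h^{is}$ satisfies (P2), and $U_j^{is}\ge1$ everywhere. It therefore solves the optimality equation, so $h^*=h^{is}$ and $U_1h^*\ge d_1(\gamma^i)>1$. By continuity, $U_1h^*>1$ for $\gamma$ near $\gamma^i$.

For these $\gamma$, redirecting a Type 2 customer never attains the minimum in the optimality equation. The full system takes this action with positive stationary probability, so averaging that equation gives $T_{fs}<T^*$. Part 1 gives $T_{is}<T^*$ for $\gamma>\gamma^i$.

*Part 5.* Condition (C1) holds, so $\gamma^i=\theta_2<\gamma^p$. By Proposition 7, $m(\gamma^r)<1$. Hence $T_{fs}=T_{ps}<T^*$ at $\gamma^r$, which gives $\gamma^p<\gamma^r<\gamma^f$.

For single servers, the minimizing iteration for $J=\{1,2\}$ preserves convexity. To see this, note that by (P2) and (P3), the values of $U_1A_2L$ at $0,o_2,u_2$ are
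$$U_1L(o_2),\qquad\max\{1,U_1L(o_2)\},\qquad\max\{1,U_1L(u_2)\}.$$
The values of $V_1A_2L$ are $V_1L(o_2)$, $V_1L(o_2)$ and $V_1L(u_2)$. If $L$ is convex, the last value in each list is the largest. These comparisons cover all four second differences. The operator $A_1$ is symmetric, and $D$ was treated in Appendix C.

Hence $U_1h^*(o_2)\le U_1h^*(u_2)$. Also $U_2h^*\le1$ for $\gamma\ge\theta_2$, by (P4). So some optimal dedicated-first policy always lets Type 1 overflow, and lets Type 2 overflow on one of the sets $\emptyset$, $\{o_2\}$ and $\{o_2,u_2\}$. On $(\gamma^p,\gamma^f)$, parts 1–3 show that none of the three systems is optimal. The set must therefore be $\{o_2\}$. ∎
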